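\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\operatorname{OPT}}

\begin{document}

\title{Near-optimal approximate furthest neighbor lists via spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study lists of reference points that contain an $\epsilon$-approximate
furthest neighbor of every query in $\mathbb{R}^d$. The list of Curtin and
Gardner has this property, but may hold the whole dataset when two points would
do. We determine the optimal worst-case length to within a factor
$O(d\log d)$, uniformly in $d$ and $\epsilon$: it is the size of the largest
spherical code with angle $2\arccos\frac1{1+\epsilon}$. A deterministic
polynomial-time algorithm attains the bound. This closes a gap that was
exponential in $d$. For approximation factors $\sqrt2$ and above the two
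quantities are equal, and for $k$ furthest neighbors with
$k\ge d\log(d/\epsilon)$ our bounds match to within an absolute constant.
We also give a bicriteria guarantee against the shortest list for each
individual dataset.
\end{abstract}

\section{Introduction}

This paper is about {\it furthest neighbor search}, in which a query point must
be matched with the most distant point of a dataset. The task arises in
clustering and in making recommendations more diverse. Exact search is
expensive in high dimensions, so one usually settles for an approximation.

A particularly simple method is to select a list of candidates in advance and
scan that list for every query. Curtin and Gardner \cite{cg} proved that their
algorithm {\tt GuaranteedDrusillaHash} selects a list whose error ratio is below
$1+\epsilon$ on all queries. The list contains every point whose mean-centered
norm exceeds $\epsilon/15$ times the largest such norm, and this is often the
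entire dataset. Other constructions have length independent of the dataset
size, but their bounds exceed the known lower bounds by a factor exponential in
the dimension.

We begin by examining the directions from queries to their furthest neighbors.
It turns out that the problem is governed by $A(d,\epsilon)$, the largest number
of unit vectors in $\mathbb{R}^d$ with pairwise angles at least
$2\arccos\frac1{1+\epsilon}$. From this we obtain:

\begin{itemize}
\item A deterministic polynomial-time construction of lists with the guarantee
of \cite{cg} and length $O(d\log d)\cdot A(d,\epsilon)$. Some datasets require
$A(d,\epsilon)$ points (Theorem~\ref{thm:main}).
\item An algorithm, {\tt ProbeSelect}, whose list on any $n$ points is at most
$O(\log n+1/(\epsilon\delta))$ times as long as the shortest list with error
$\epsilon-\delta$ (Theorem~\ref{thm:instance}).
\item The exact worst-case length when $1+\epsilon\ge\sqrt2$
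(Theorem~\ref{thm:exact}), and the bound $\Theta(kA(d,\epsilon))$ for $k$
furthest neighbors when $k\ge d\log(d/\epsilon)$ (Theorem~\ref{thm:k}).
\end{itemize}

For example, at $1+\epsilon=2/\sqrt3$ the optimal length is the kissing number
of $\mathbb{R}^d$, up to a factor $O(d\log d)$. The classical bound
$2^{(1+o(1))d}$ therefore drops to at most $2^{(0.401+o(1))d}$.
Section~\ref{sec:numbers} gives further comparisons.

\section{Notation and problem statement}

The {\it reference set} $S_r$ consists of $n\ge2$ distinct points of Euclidean
space $\mathbb{R}^d$, where $d\ge2$. For a query $q\in\mathbb{R}^d$, fix a
furthest point $p(q)\in S_r$, and write
\[
r(q)=\|p(q)-q\|,\qquad u(q)=(p(q)-q)/r(q).
\]
A point $s\in S_r$ {\it $\epsilon$-serves} $q$ if $r(q)<(1+\epsilon)\|q-s\|$.
A set $R\subseteq S_r$ is an {\it $\epsilon$-list}, also called a furthest
neighbor coreset, if every $q\in\mathbb{R}^d$ is $\epsilon$-served by a point of
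$R$. This is the guarantee in Theorem~1 of \cite{cg}. A list answers a query in
$O(d|R|)$ time. Let $\OPT_\epsilon(S_r)$ be the length of the shortest
$\epsilon$-list, and let $N(d,\epsilon)$ be its supremum over all $S_r$.

Put $\kappa=\kappa(\epsilon)=1-(1+\epsilon)^{-2}$ and
$\theta=2\arccos\frac1{1+\epsilon}$. An {\it $\epsilon$-code} is a set of unit
vectors in which any two members $u\ne v$ satisfy the equivalent conditions
\[
\angle(u,v)\ge\theta,\qquad \|u-v\|^2\ge4\kappa,\qquad
\|u+v\|\le\frac2{1+\epsilon}.
\]
Thus $A(d,\epsilon)$ is the largest size of an $\epsilon$-code. It is
nonincreasing in $\epsilon$.

We call $S_r$ {\it normalized} if its mean is $0$ and its largest norm is $1$.
Translation and scaling achieve this without changing the problem. For a
normalized set, $r(q)\ge\max(\|q\|,1-\|q\|)$, and all distances from $q$ to
$S_r$ lie within $1$ of $\|q\|$. So for $\epsilon\le1$,
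\begin{equation}\label{eq:norm}
r(q)\ge\tfrac12,\quad\text{and every point of $S_r$ $\epsilon$-serves $q$ if }
\|q\|>3/\epsilon.
\end{equation}
Running times count real arithmetic operations, including square roots.
Constants hidden by $O(\cdot)$ are absolute unless a subscript says otherwise.

\section{Related work}

Agarwal, Matou\v{s}ek and Suri \cite{ams} obtained lists of length
$O_d(\epsilon^{-(d-1)/2})$, and $\epsilon$-kernels \cite{ahv} give the same
order. This is optimal for fixed $d$, but leaves the dependence on $d$ open.
The standard construction keeps an extreme point in each direction of a net of
angular radius $\theta/2$. Such a net has at least $\kappa^{-(d-1)/2}$
directions.

At factor $\sqrt2$ the picture changes. Goel, Indyk and Varadarajan \cite{giv}
reach this factor with $d+1$ points supporting the minimum enclosing ball. The
coresets of B\u{a}doiu and Clarkson \cite{bc} give factor $\sqrt2+\gamma$ with
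$O(1/\gamma)$ points, and this order is necessary \cite{hmv}. For any fixed
factor below $\sqrt2$, Pagh et al.\ \cite{pagh} showed that exponentially many
points can be required. Our lower bound is their argument applied to an optimal
code. What is new here is the matching upper bound.

Shortest lists for a given dataset are related to the work of Blum, Har-Peled
and Raichel \cite{bhr} on convex hull approximation. They get within
$O(d\log\OPT)$ of the optimal size by sampling, and within
$O(\gamma^{-2}\log n)$ by a greedy method with additive slack $\gamma$. We
borrow their idea of running one iterative process per point and choosing the
point that advances the most processes. Standard exponential weights let us
replace the product in their bound by a sum.

In planar metrics, Kluk et al.\ \cite{kluk} bound list lengths through
{\it comatchings}: families of pairs in which each point is far from its own
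partner and closer to the partners of the others. Lemma~\ref{lem:exchange}
below says that such a family of queries and furthest neighbors in Euclidean
space yields a spherical code. Lemma~\ref{lem:popular} is then a geometric
instance of the theorem of Harutyunyan et al.\ \cite{hlnt} that the fractional
domination number of a digraph is at most twice its independence number.

Finally, candidates may be chosen after seeing the query. For factor $c$,
randomized structures of this kind have query time about $n^{1/c^2}$
\cite{indyk,pagh}, even against adaptive queries \cite{robust}. For
$c<\sqrt2$, Hajiaghayi and Monemizadeh \cite{hm} obtain about $n^{c^2(2-c^2)}$
with near-linear space. These structures are not lists, and our results are
incomparable with theirs. They remain preferable on worst-case data with
$d\gg\log n$, where no short list exists.

\section{Furthest neighbor directions}

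The selection rule of \cite{cg} is driven by norms. Norms cannot distinguish
points on a sphere, and there the length of a list depends on angles.

\begin{proposition}\label{prop:lower}
$N(d,\epsilon)\ge A(d,\epsilon)$ for every $\epsilon>0$.
\end{proposition}
\begin{proof}
Let $S_r$ be a largest $\epsilon$-code, and let $p\in S_r$. The query $-p$ is at
distance $2$ from $p$ and at most $2/(1+\epsilon)$ from every other point. So
every $\epsilon$-list contains $p$. \qed
\end{proof}

A general dataset need not resemble a code. The code is found instead among the
directions $u(q)$.

\begin{lemma}\label{lem:exchange}
If $\|u(q)-u(q')\|^2<4\kappa$, then $p(q)$ $\epsilon$-serves $q'$ or $p(q')$
$\epsilon$-serves $q$.
\end{lemma}
\begin{proof}
Let $v$ be the unit vector along $u(q)+u(q')$. Its inner product with each of
the two directions is $\|u(q)+u(q')\|/2>1/(1+\epsilon)$. Hence
\[
\|p(q)-q'\|+\|p(q')-q\|\ge\ip{v}{p(q)-q+p(q')-q'}
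>\frac{r(q)+r(q')}{1+\epsilon}.
\]
This is impossible if neither point serves the other query. \qed
\end{proof}

The lemma does not say which point does the serving, and so one point per
cluster of directions may not suffice. Averaging overcomes this.

\begin{lemma}\label{lem:popular}
Let queries $q_1,\dots,q_m$ have nonnegative weights $w_1,\dots,w_m$ summing to
$1$. For some $i$, the queries $q_j$ that are $\epsilon$-served by $p(q_i)$ and
satisfy $\|u(q_i)-u(q_j)\|^2<4\kappa$ have total weight at least
$1/(2A(d,\epsilon))$.
\end{lemma}
\begin{proof}
Join $i\ne j$ when $\|u(q_i)-u(q_j)\|^2<4\kappa$. Independent sets of this graph
give $\epsilon$-codes, so its independence number $\alpha$ is at most
$A(d,\epsilon)$. The Motzkin--Straus theorem \cite{ms} states that
$w^T(I+M)w\ge1/\alpha$ for every probability vector $w$, where $M$ is the
adjacency matrix. Let $W_i$ be the total weight in the statement. Each $p(q_i)$
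serves $q_i$, and Lemma~\ref{lem:exchange} applies to each edge. Therefore
$\sum_iw_iW_i\ge\frac12w^T(I+M)w\ge1/(2A(d,\epsilon))$. \qed
\end{proof}

This is the structure we will use: {\it however the queries are distributed, one
reference point serves a $1/(2A(d,\epsilon))$ fraction of them.}

\section{The algorithm: {\tt ProbeSelect}}

There are infinitely many queries to serve. Algorithm~\ref{alg} handles them
with one movable query $x_p$, called a {\it probe}, for each reference point
$p$. The probe searches for a location where $p$ is much further away than the
points selected so far. Whenever a selected point is an adequate substitute for
$p$ at $x_p$, the probe moves and its weight is halved. After $T$ moves it is
retired.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE {\bf Input:} reference set $S_r$, error $0<\epsilon\le1$, slack
$0<\delta\le\epsilon/2$, probe rule with budget $T$
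\STATE {\bf Output:} an $\epsilon$-list $R$
\STATE normalize $S_r$; $c\gets1+\epsilon-\delta$; $R\gets\emptyset$
\STATE {\bf for all} $p\in S_r$ {\bf do} initialize $x_p$; $t_p\gets0$
\WHILE{$t_p<T$ for some $p$}
\STATE $H(s)\gets\{p:t_p<T,\ \|x_p-p\|\le c\|x_p-s\|\}$ for each $s\in S_r$
\STATE choose $s$ maximizing $\sum_{p\in H(s)}2^{-t_p}$; $R\gets R\cup\{s\}$
\STATE {\bf for all} $p\in H(s)$ {\bf do} $t_p\gets t_p+1$; move $x_p$ using $s$
\ENDWHILE
\end{algorithmic}
\caption{{\tt ProbeSelect}: deterministic selection of a candidate list.}
\label{alg}
\end{algorithm}

To describe the moves, put $b=c^2-1$ and $z_{p,s}=p+(c^2/b)(s-p)$. Then
\begin{equation}\label{eq:g}
g_{p,s}(x):=c^2\|x-s\|^2-\|x-p\|^2=b\|x-z_{p,s}\|^2+\text{constant}.
\end{equation}
The locations where $s$ is not an adequate substitute for $p$ form the ball
$\{g_{p,s}<0\}$. A probe moves only when $g_{p,s}(x_p)\ge0$, that is, when it is
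outside this ball. We use two rules.

The {\it averaging rule} is a Frank--Wolfe iteration \cite{fw}. It starts at
$x_p=p$, and its $t$-th move is $x_p\gets(1-\lambda_t)x_p+\lambda_tz_{p,s}$ with
$\lambda_t=2/(t+1)$. Its budget is $T=\lceil2048/(\epsilon\delta)\rceil$.

The {\it cutting rule} uses Vaidya's deterministic cutting-plane method
\cite{vaidya}, in the following form. Given $\rho>h>0$, the method proposes
points $x_1,x_2,\dots$ and receives a nonzero vector $a_t$ after proposing
$x_t$. After $O(d\log(d\rho/h))$ rounds, no ball of radius $h$ inside the ball
$B(0,\rho)$ lies in all the halfspaces $\{x:\ip{a_t}{x-x_t}<0\}$. The work is
polynomial in $d$ and $\log(\rho/h)$. We run one copy for each $p$, with
$\rho=4/\epsilon$ and $h=\delta/20$. The probe is the current proposal, and a
move supplies the vector $x_p-z_{p,s}$ (or any nonzero vector if this is zero).
The budget is $T=O(d\log(d/\delta))$.

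\section{Guaranteed approximation and length}

We first analyze {\tt ProbeSelect} on an arbitrary dataset. This needs a simple
perturbation lemma.

\begin{lemma}\label{lem:perturb}
Let $0<\delta<\epsilon\le1$ and $h=\delta/20$. Suppose that
$\|q-p\|\ge\frac12$, $\|q-q'\|\le h$, $\|p-p'\|\le h$ and
$\|q'-p'\|\le(1+\epsilon-\delta)\|q'-s\|$. Then $\|q-p\|<(1+\epsilon)\|q-s\|$.
\end{lemma}
\begin{proof}
The triangle inequality gives $\|q-p\|\le(1+\epsilon-\delta)\|q-s\|+4h$. If the
conclusion failed, we would have
$\delta/4\le\delta\|q-p\|/(1+\epsilon)\le4h=\delta/5$. \qed
\end{proof}

\begin{theorem}\label{thm:instance}
Let $0<\epsilon\le1$, $0<\delta\le\epsilon/2$ and
$\tau=\min\{\OPT_{\epsilon-\delta}(S_r),\,2A(d,\epsilon-\delta)\}$. With either
rule, {\tt ProbeSelect} returns an $\epsilon$-list of length at most
$2\tau(\ln n+T)$. The better rule thus gives length
\[
O\Big(\tau\Big(\log n+\min\Big\{\frac1{\epsilon\delta},\,
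d\log\frac d\delta\Big\}\Big)\Big).
\]
The time is $O(n^2d/(\epsilon\delta))$ with averaging, and polynomial in $n$,
$d$ and $\log(1/\delta)$ with cutting.
\end{theorem}
\begin{proof}
{\it Length and time.} Give each probe with $t_p<T$ the weight $2^{-t_p}$, and
let $W$ be the total. Some point $(\epsilon-\delta)$-serves probes of weight at
least $W/\tau$. This follows by averaging over a shortest
$(\epsilon-\delta)$-list, or from Lemma~\ref{lem:popular}. If $s$ serves such a
probe $x_p$, then $p\in H(s)$. Each iteration therefore multiplies $W$ by at
most $1-1/(2\tau)$. Initially $W=n$, and $W\ge2^{1-T}$ while the loop runs. So
there are at most $2\tau(\ln n+T)$ iterations. There are $nT$ moves in all, and
the sets $H(s)$ and their weights can be updated in $O(nd)$ time per move.

For correctness, suppose that no point of $R$ $\epsilon$-serves some query $q$.
Put $p=p(q)$. By \eqref{eq:norm}, $\|q-p\|\ge\frac12$ and $\|q\|\le3/\epsilon$.

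{\it Cutting rule.} By Lemma~\ref{lem:perturb}, $g_{p,s}(x)<0$ for all $s\in R$
and $x\in B(q,h)$. When $s$ moves the probe $x_p$, we have $g_{p,s}(x_p)\ge0$,
and so $\|x-z_{p,s}\|<\|x_p-z_{p,s}\|$. It follows that $x_p\ne z_{p,s}$ and
$\ip{x_p-z_{p,s}}{x-x_p}<0$. The ball $B(q,h)\subseteq B(0,\rho)$ thus survives
all $T$ cuts, a contradiction.

{\it Averaging rule.} Every $s\in R$ satisfies
\begin{equation}\label{eq:margin}
g_{p,s}(q)\le-\|q-p\|^2\Big(1-\frac{c^2}{(1+\epsilon)^2}\Big)\le-\frac\delta8.
\end{equation}
Let $s_t$ cause the $t$-th move of $x_p$, let $x_t$ be the resulting position,
and put $z_t=z_{p,s_t}$. Define $G_0(x)=b\|x-p\|^2$ and
$G_t=(1-\lambda_t)G_{t-1}+\lambda_tg_{p,s_t}$. Completing the square using
\eqref{eq:g} gives $G_t(x)=F_t+b\|x-x_t\|^2$, where $F_0=0$ and
\[
F_t=(1-\lambda_t)F_{t-1}+\lambda_tg_{p,s_t}(x_{t-1})
-b\lambda_t^2\|x_{t-1}-z_t\|^2.
\]
The middle term is nonnegative. Since $x_0=z_{p,p}$, both $x_{t-1}$ and $z_t$
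lie in the convex hull of the points $z_{p,s}$, which has diameter at most
$2c^2/b$. Also $c\le2$ and $b\ge\epsilon$. Hence
$F_t\ge(1-\lambda_t)F_{t-1}-K\lambda_t^2$ with $K=64/\epsilon$. By induction,
\[
F_t\ge-\frac{4K}{t+1}\Big(\frac{t-1}t+\frac1{t+1}\Big)\ge-\frac{4K}{t+1}.
\]
So $G_T(q)\ge F_T>-\delta/8$. But $\lambda_1=1$, so $G_T$ is a convex
combination of functions $g_{p,s}$ with $s\in R$. This contradicts
\eqref{eq:margin}. \qed
\end{proof}

To remove the slack from the worst-case bound, we show that a relative slack of
order $1/d$ costs only a constant factor, as in Rogers' covering argument
\cite{rogers}. The proof uses the familiar device of restricting a code to a cap
(see \cite{cz}). Write $\epsilon^-=(1-\frac1{6d})\epsilon$ and
$\kappa^-=\kappa(\epsilon^-)$.

\begin{lemma}\label{lem:cont}
For $0<\epsilon\le1$, we have $\kappa-\kappa^-\ge\kappa/(48d)$ and
$A(d,\epsilon^-)\le24A(d,\epsilon)$.
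\end{lemma}
\begin{proof}
On $[0,1]$ the derivative of $\kappa(\cdot)$ lies in $[\frac14,2]$, and
$\frac34\epsilon\le\kappa\le2\epsilon$. Therefore
$\kappa/(48d)\le\kappa-\kappa^-\le\kappa/(2d)$.

A uniformly random unit vector $x$ has $\mathbb{E}x_1^2=1/d$ and
$\mathbb{E}x_1^4\le3/d^2$. By the Paley--Zygmund inequality, $x_1^2\ge1/(2d)$
with probability at least $1/12$. So some rotation of a largest
$\epsilon^-$-code has at least $1/24$ of its points in the cap
$x_1\ge(2d)^{-1/2}$. With $\lambda=(1-\frac1{2d})^{-1/2}$, map this cap into the
sphere by
\[
\big(\sqrt{1-\|y\|^2},\,y\big)\mapsto
\big(\sqrt{1-\lambda^2\|y\|^2},\,\lambda y\big).
\]
The derivative of $\sqrt{1-\lambda^2t^2}$ is at least $\lambda$ times that of
$\sqrt{1-t^2}$ in absolute value, and both functions decrease. Hence the map
stretches all distances by at least $\lambda$. Since
$\lambda^2\kappa^-\ge\kappa$, the image is an $\epsilon$-code. \qed
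\end{proof}

The next lemma handles very small $\epsilon$, where the budget $T$ would
contribute an unwanted factor $\log(1/\epsilon)$.

\begin{lemma}\label{lem:batch}
Let $0<\epsilon\le1$, and let $Q$ be a finite set of queries. In deterministic
time polynomial in $n$, $d$ and $|Q|$, one can find
$O(d\log d)\cdot A(d,\epsilon)$ reference points that together $\epsilon$-serve
$Q$.
\end{lemma}
\begin{proof}
Normalize $S_r$ and write $A=A(d,\epsilon)$. For a query $q$, abbreviate
$p(q),u(q),r(q)$ to $p,u,r$, and do likewise with primes and indices. Put
$f(q,s)=1-\|q-s\|^2/r^2$, so that $s$ $\epsilon$-serves $q$ exactly when
$f(q,s)<\kappa$. Since $q=p-ru$, every $s\in S_r$ satisfies
\begin{equation}\label{eq:f}
0\le rf(q,s)=2\ip{u}{p-s}-\|p-s\|^2/r.
\end{equation}
In particular $\ip{u}{p-s}\ge0$. For two queries this gives
$\|p-p'\|^2/(2r)\le\ip{u}{p-p'}\le\ip{u-u'}{p-p'}$, and hence
\begin{equation}\label{eq:lip}
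\|p-p'\|\le2r\|u-u'\|.
\end{equation}

{\it Queries with $r\ge8$.} While such a query is unserved, select its furthest
neighbor. Let $q_1,q_2,\dots$ be the queries used. For $j<i$ we have
$\|q_i-p_j\|\le r_i/(1+\epsilon)$, so
\[
\ip{u_i-u_j}{p_i-p_j}\ge\ip{u_i}{p_i-p_j}
\ge r_i\Big(1-\frac1{1+\epsilon}\Big)\ge4\kappa.
\]
Following Dudley \cite{dudley}, we push the points outward. Let $y_i=p_i+u_i$,
and choose $t_i\ge0$ so that $z_i=y_i+t_iu_i$ has norm $2$. Then
$\|y_i-y_j\|^2\ge4\ip{u_i-u_j}{p_i-p_j}\ge16\kappa$. For all $i,j$ we also have
$\ip{u_i}{y_i-y_j}\ge0$, whence $\ip{z_i-z_j}{y_i-y_j}\ge\|y_i-y_j\|^2$. Thus
$\|z_i-z_j\|^2\ge16\kappa$ for $i\ne j$. The vectors $z_i/2$ form an
$\epsilon$-code, so at most $A$ points are selected.

{\it Queries with $\frac12\le r<8$.} Set $\eta=1/(2500d)$. Call two of these
queries {\it similar} if $\|u-u'\|\le\eta\sqrt\kappa$ and
$\max(r/r',r'/r)\le1+\eta$. Greedily choose a maximal subset $Q_0$ with no two
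members similar. The unit sphere is covered by $A$ balls of radius
$2\sqrt\kappa$, centered at a largest code. Each is covered by $(9/\eta)^d$
balls of diameter $\eta\sqrt\kappa$. Also $[\frac12,8)$ is covered by $9/\eta$
intervals with endpoint ratio $1+\eta$. Hence $|Q_0|\le A(9/\eta)^{d+1}$.

Apply Lemma~\ref{lem:popular} at level $\epsilon^-$ to $Q_0$ with uniform
weights. Select the resulting point, remove the queries counted by the lemma,
and repeat. By Lemma~\ref{lem:cont}, each step removes at least a $1/(48A)$
fraction. After $\lceil48A(d+1)\ln(9/\eta)\rceil$ steps at most $A$ queries
remain, and $A$ further steps remove them. This selects $O(Ad\log d)$ points.

It remains to serve a query $q'$ that is similar to some $q\in Q_0$. Let $s$ be
the point that removed $q$. Then $f(q,s)<\kappa^-$, and \eqref{eq:lip} gives
$\|p-s\|\le4r\sqrt\kappa$ and $\|p-p'\|\le2\eta r\sqrt\kappa$. Using
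$\ip{u}{p-p'}\ge0$,
\begin{align*}
\ip{u'}{p'-s}&\le\ip{u}{p-s}+\ip{u'-u}{p-s}+\ip{u'-u}{p'-p}\\
&\le\ip{u}{p-s}+6\eta\kappa r,\\
\frac{\|p'-s\|^2}{r'}&\ge\frac{1-\eta}r\big(\|p-s\|^2-16\eta\kappa r^2\big)
\ge\frac{\|p-s\|^2}r-32\eta\kappa r.
\end{align*}
By \eqref{eq:f}, $r'f(q',s)\le r\big(f(q,s)+44\eta\kappa\big)$. Therefore
\[
f(q',s)<(1+\eta)(\kappa^-+44\eta\kappa)\le\kappa^-+46\eta\kappa<\kappa,
\]
where the last step uses Lemma~\ref{lem:cont}. So $s$ $\epsilon$-serves $q'$.
\qed
\end{proof}

These lemmas combine to give our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$ and
$0<\epsilon\le1$,
\[
A(d,\epsilon)\le N(d,\epsilon)\le C\,d\log d\cdot A(d,\epsilon).
\]
For every $S_r$, an $\epsilon$-list within the upper bound can be computed
deterministically in $(nd)^{O(1)}$ time, independently of $\epsilon$.
\end{theorem}
\begin{proof}
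The lower bound is Proposition~\ref{prop:lower}. Put $\epsilon_1=\epsilon^-$,
$\epsilon_2=\epsilon_1^-$ and $h=(\epsilon-\epsilon_1)/20$, and normalize $S_r$.

Suppose first that $\epsilon\ge1/(64d)$. Greedily choose a maximal
$h$-separated subset $S'\subseteq S_r$. Then $2\le|S'|\le(3/h)^d$. Run
{\tt ProbeSelect} on $S'$ with the cutting rule, error $\epsilon_1$ and slack
$\epsilon_1-\epsilon_2$. Both $\ln|S'|$ and $T$ are $O(d\log d)$, and
$\tau\le2A(d,\epsilon_2)\le2\cdot24^2A(d,\epsilon)$. So the length and time are
as claimed. For any $q$, some $p'\in S'$ is within $h$ of $p(q)$, and the list
contains $s$ with $\|q-p'\|\le(1+\epsilon_1)\|q-s\|$. By
Lemma~\ref{lem:perturb}, $s$ $\epsilon$-serves $q$.

Now suppose that $\epsilon<1/(64d)$. The caps of angular radius $\theta$ about a
largest code cover the sphere, and each has relative measure at most
$(\sin\theta)^{d-1}$. Since $\sin\theta\le\sqrt{8\epsilon}\le\epsilon^{1/4}$, we
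get $A(d,\epsilon)\ge\epsilon^{-d/8}$. If $n\le\epsilon^{-d/8}$, return $S_r$.
Otherwise, let $Q$ be a grid that comes within $h$ of every point of
$B(0,3/\epsilon)$. It needs only
$O(d^{3/2}/\epsilon^2)^d=\epsilon^{-O(d)}=n^{O(1)}$ points. Apply
Lemma~\ref{lem:batch} to $Q$ at level $\epsilon_1$. The result has the claimed
length by Lemma~\ref{lem:cont}. It $\epsilon$-serves the queries in
$B(0,3/\epsilon)$ by Lemma~\ref{lem:perturb}, and all others by
\eqref{eq:norm}. \qed
\end{proof}

For larger errors, the factor $d\log d$ disappears. The next proof builds on the
enclosing ball argument of \cite{giv} and the simplex arguments of
\cite{bc,henk}.

\begin{theorem}\label{thm:exact}
Let $c=1+\epsilon$. If $c=\sqrt2$, then $N(d,\epsilon)=A(d,\epsilon)=2d$. If
$c>\sqrt2$, then
\[
N(d,\epsilon)=A(d,\epsilon)=
\min\Big\{d+1,\ \Big\lfloor\frac{c^2}{c^2-2}\Big\rfloor+1\Big\}.
\]
\end{theorem}
\begin{proof}
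The vectors $\pm e_i$ form a code when $c=\sqrt2$. When $c>\sqrt2$, a regular
simplex with $m\le d+1$ vertices is a code if $-1/(m-1)\le2/c^2-1$, that is, if
$m-1\le c^2/(c^2-2)$. By Proposition~\ref{prop:lower}, only the upper bounds on
$N$ remain.

If a distribution on $R\subseteq S_r$ has mean $\mu$ and variance
$\sigma^2=\mathbb{E}\|s-\mu\|^2$, then
\begin{equation}\label{eq:var}
\max_{s\in R}\|q-s\|^2\ge\mathbb{E}\|q-s\|^2=\|q-\mu\|^2+\sigma^2.
\end{equation}
Translate and scale so that the minimum enclosing ball of $S_r$ is the unit
ball. Its center is a convex combination, with positive weights, of an affinely
independent set $R_0\subseteq S_r$ of unit vectors. By \eqref{eq:var},
\[
r(q)\le\|q\|+1\le\sqrt{2(\|q\|^2+1)}\le\sqrt2\max_{s\in R_0}\|q-s\|.
\]
This proves the bound $d+1$ for $c>\sqrt2$.

Equality throughout requires $\|q\|=1$, $-q\in S_r$ and $q\perp R_0$. For
$c=\sqrt2$, add to $R_0$ a maximal set of unit vectors in $S_r\cap R_0^\perp$
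with pairwise nonpositive inner products. Each exceptional $q$ then has an added
point $s$ with $\ip{s}{-q}>0$, and this point serves it. If $R_0$ spans
$\ell\ge1$ dimensions, then $|R_0|=\ell+1\le2\ell$. By Rankin's theorem
\cite{rankin}, $\mathbb{R}^{d-\ell}$ holds at most $2(d-\ell)$ unit vectors with
pairwise nonpositive inner products. The total is at most $2d$.

Finally, let $V_j$ be the largest variance of a distribution on at most $j$
points of $S_r$, where $j\ge2$. Mixing a distribution with a point $p$, with
weight $\lambda$ on $p$, changes its variance to
\begin{equation}\label{eq:mix}
(1-\lambda)\big(\sigma^2+\lambda\|p-\mu\|^2\big).
\end{equation}
Take a distribution attaining $V_{j+1}$. By \eqref{eq:mix} with small $\lambda$,
no support point has squared distance above $V_{j+1}$ from the mean. So all have
squared distance exactly $V_{j+1}$. If there are $j+1$ support points, deleting
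the lightest and rescaling the weights shifts the mean by at most
$\sqrt{V_{j+1}}/j$. In all cases, $V_j\ge(1-j^{-2})V_{j+1}$.

Now take a distribution with variance $\sigma^2=V_j$, mean $\mu$ and support
$R$, where $|R|\le j$. Suppose $p\in S_r$ has $\|p-\mu\|^2=x\sigma^2$ with
$x>1$. Setting $\lambda=(x-1)/(2x)$ in \eqref{eq:mix} gives
\[
\frac{(1+x)^2}{4x}\le\frac{V_{j+1}}{V_j}\le\frac{j^2}{j^2-1},
\qquad\text{so}\qquad x\le\frac{j+1}{j-1}.
\]
By Cauchy--Schwarz and \eqref{eq:var},
\[
r(q)\le\|q-\mu\|+\sigma\sqrt{\tfrac{j+1}{j-1}}
\le\sqrt{\tfrac{2j}{j-1}}\,\max_{s\in R}\|q-s\|.
\]
The factor is below $c$ when $j=\lfloor c^2/(c^2-2)\rfloor+1$. \qed
\end{proof}

The algorithms of \cite{cg} return $k$ neighbors, though the guarantee there
concerns only the first. For $n>k$, call $R$ a {\it $(k,\epsilon)$-list} if
$|R|\ge k$ and, for every $q$ and $j\le k$, the $j$-th largest distance from $q$
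to $S_r$ is less than $1+\epsilon$ times the $j$-th largest distance to $R$. Let
$N_k(d,\epsilon)$ be the worst-case shortest length.

\begin{theorem}\label{thm:k}
For $0<\epsilon<1$ and $k\ge1$,
\[
\tfrac1{24}\,k\,A(d,\epsilon)\le N_k(d,\epsilon)\le
O\big(k+d\log(d/\epsilon)\big)\cdot A(d,\epsilon).
\]
\end{theorem}
\begin{proof}
Choose $\epsilon_0\in(\epsilon,1]$ with $\epsilon_0^-\le\epsilon$. By
Lemma~\ref{lem:cont}, a largest $\epsilon_0$-code has at least
$A(d,\epsilon)/24$ points. Replace each of its points $p$ by $k$ distinct points
sufficiently close to $p$. The query $-p$ with $j=k$ forces all $k$ into the
list. This proves the lower bound.

For the upper bound we may assume $n\ge3k+2$. Move a diametral pair of the
remaining points into $R$, and do this $k$ times. Then normalize with respect to
the points left. Their diameter is at least $1$, so every query has $k$ points
of $R$ at distance at least $\frac12$.

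Let $h=(\epsilon-\epsilon^-)/20$, and let $Q$ be an $h$-net of $B(0,3/\epsilon)$
with $\ln|Q|=O(d\log(d/\epsilon))$. Give each net point a counter $t$, initially
$0$. Its weight is $2^{-t}$ while $t<k$, and zero afterwards. Repeatedly apply
Lemma~\ref{lem:popular} at level $\epsilon^-$, with $S_r\setminus R$ as the
reference set. Move the resulting point into $R$, and increment the counters of
the queries it serves. As in Theorem~\ref{thm:instance}, all weights vanish
within $96A(d,\epsilon)(\ln|Q|+k)$ steps. If only one point is left before then,
take $R=S_r$.

We claim that for every $q$ and $p\in S_r\setminus R$, at least $k$ points
$s\in R$ satisfy $\|q-p\|<(1+\epsilon)\|q-s\|$. If $\|q-p\|\le\frac12$, use the
diametral pairs. If $\|q\|>3/\epsilon$, use any $k$ points moved in the loop.
Otherwise, apply Lemma~\ref{lem:perturb} to the $k$ points that served a net
point within $h$ of $q$. Now either the $j$ furthest points from $q$ all lie in
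$R$, or the claim applies to one of them. Both cases give the required
inequality. \qed
\end{proof}

An example shows the difference from \cite{cg}. Take two equally large clusters
of radius $\epsilon/100$ about opposite unit vectors. All centered norms are
close to $1$, so {\tt GuaranteedDrusillaHash} keeps all $n$ points. One point
from each cluster is already an $(\epsilon/2)$-list. By
Theorem~\ref{thm:instance}, {\tt ProbeSelect} keeps $O(\log n+\epsilon^{-2})$
points, in any dimension.

\section{Numerical comparison}\label{sec:numbers}

By Theorem~\ref{thm:main}, every bound on spherical codes is a bound on list
length. For fixed $\theta<\pi/2$, the covering argument in its proof gives
$A(d,\epsilon)\ge(\sin\theta)^{-(d-1)}$. Kabatiansky and Levenshtein \cite{kl}
proved that
\[
\limsup_{d\to\infty}\tfrac1d\log_2A(d,\epsilon)\le(1+x)\log_2(1+x)-x\log_2x,
\qquad x=\frac{1-\sin\theta}{2\sin\theta}.
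\]
For $\theta\le62^\circ$ they also proved the bound $-\frac12\log_2\kappa-0.599$.
Direction nets have exponent $-\frac12\log_2\kappa$. So for every fixed
$\epsilon\le0.16$, our bound is smaller than the size of such a net by a factor
of at least $2^{(0.599-o(1))d}$. Table~\ref{tab} evaluates these formulas. Our
exponent tends to zero as $1+\epsilon$ approaches $\sqrt2$, while that of
direction nets tends to $\frac12$. The recent improvements on \cite{kl}
(see \cite{barg}) carry over as well.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$1+\epsilon$ & \ direction nets\ \ & \ Theorem~\ref{thm:main} with \cite{kl}\ \ &
\ lower bound\ \ \\
\hline
$1.05$ & 1.714 & {\bf 1.115} & 0.783\\
$2/\sqrt3$ & 1.000 & {\bf 0.401} & 0.207\\
$1.3$ & 0.646 & {\bf 0.072} & 0.024\\
$1.4$ & 0.515 & {\bf 0.0016} & 0.0003\\
\hline
\end{tabular}
\caption{Exponents $a$ in length bounds $2^{(a+o(1))d}$. The gap between the
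last two columns comes entirely from the bounds on $A(d,\epsilon)$. Our
construction attains the true exponent, whatever it is.}
\label{tab}
\end{table}

\section{Conclusion}

We have shown that the worst-case length of a furthest neighbor list is the size
of an optimal spherical code, up to a factor $O(d\log d)$, and that lists of
this length can be found deterministically in polynomial time. The reason is
that when two queries have nearby directions, the furthest neighbor of one
serves the other.

We do not know whether the factor $d\log d$ is necessary. Indeed, we know of no
case in which $N(d,\epsilon)>A(d,\epsilon)$. We have not tested
{\tt ProbeSelect} empirically, and its setup time is quadratic in $n$; a
near-linear version would be useful in practice.

\end{document}
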